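# Borrowing Strength without Negative Transfer for Multivariate Count Data Using Convolved Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint Gaussian process models for several count responses are usually fitted by maximising one marginal likelihood. A large or irregular response may dominate this likelihood and spoil the prediction of another. We prove that a component is protected from this if it has a latent process of its own, as every component has in the convolved Gaussian process (CGP) model of Sofro, Shi and Cao. Whatever the other counts are, its prediction error is controlled by the information bound of the best model for that component alone, up to logarithms and a parametric term. The result is non-asymptotic, allows arbitrary designs and unrestricted length scales, and covers held-out sites. Each component attains its own minimax rate up to logarithms, and the same fit attains faster pooled rates when the components share structure. For coregionalization models the condition is also necessary: a component without its own latent process can be predicted inconsistently, however many latent processes are used. The main tool is a bound on the error of the posterior mean in terms of the observed marginal likelihood, valid for every log-concave prior.

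## 1 Introduction

Counts of related diseases are often mapped together, in the hope that each will sharpen the map of the others. Sofro, Shi and Cao (2017) proposed a Poisson regression for this purpose, using the convolution construction of Boyle and Frean (2005). Each log-mean contains a shared process and an individual process, and all parameters are estimated from the joint marginal likelihood. They argued that this model accommodates components of very different character, whereas conditional models such as that of Crainiceanu et al. (2008) may fail and depend on the ordering. Their evidence was numerical.

Their theory concerns information consistency, following Seeger et al. (2008) and Wang and Shi (2014). It assumes that the estimated hyper-parameters converge, and it bounds one Kullback–Leibler divergence for all components together. A bound of this kind controls an average of sequential prediction errors (Barron, 1998). It does not control the final predictor, and it says little about a component with a small share of the data. Rates for a single response are known under hyper-priors (van der Vaart and van Zanten, 2009), and for empirical Bayes under testing and entropy conditions (Rousseau and Szabó, 2017) or in sequence models (Hadji and Szabó, 2021).

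Loss of accuracy through joint modelling is called negative transfer. Hvarfner et al. (2026) document it, and Chen et al. (2026) study when separable models gain from auxiliary data. The closest work to ours is that of Li and Kontar (2022). They show that a convolution model contains the independent model exactly when it has at least as many latent processes as outputs. They also propose structures in which the target has its own latent process. Their criterion guarantees that a harmless parameter value exists. It leaves open whether the likelihood selects one.

In this paper we answer that question. An individual latent process is sufficient in every convolution model of the form (1) below, and it is necessary in every coregionalization model. Having many latent processes is not enough. To our knowledge this is the first error bound for one output of a jointly fitted multi-output Gaussian process that holds for arbitrary data on the other outputs.

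Section 2 defines the model and states the main results. Section 3 derives rates in two scenarios, and Section 4 concludes. The proofs are in the Appendix.

## 2 Multivariate CGP Model and Componentwise Consistency

### 2.1 Multivariate convolved Gaussian processes

Let $\gamma_1,\dots,\gamma_r$ be independent Gaussian white noises on $\mathbb R^p$, and let $h(x;A)=(|A|/\pi^p)^{1/4}\exp(-x^TAx/2)$. Component $a\in\{1,\dots,q\}$ uses a non-empty set $I_a$ of noises, and every noise is used by some component. Put

$$\tau_a=\sum_{j\in I_a}v_{aj}\,h(\cdot\,;A_{aj})\star\gamma_j .\tag{1}$$

With $d=x-x'$, the covariance of $\tau_a(x)$ and $\tau_b(x')$ is

$$\sum_{j\in I_a\cap I_b}v_{aj}v_{bj}\Big(\frac{4^p|A_{aj}||A_{bj}|}{|A_{aj}+A_{bj}|^2}\Big)^{1/4}\exp\{-\tfrac12d^TA_{aj}(A_{aj}+A_{bj})^{-1}A_{bj}d\}.\tag{2}$$

The matrices $A_{aj}$ are either all free, or tied by $A_{aj}=A_j$. The tied case is a *coregionalization model*. We say that component $a$ has an **individual process** if some $j\in I_a$ belongs to no other $I_b$.

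| Model | Pattern | Components with an individual process |
|---|---|---|
| Sofro–Shi–Cao (free) | $I_a=\{a,q+1\}$ | all |
| Conditional (tied) | $I_1=\{1\}$, $I_2=\{1,2\}$ | the second |
| Full coregionalization, $q\ge2$ | $I_a=\{1,\dots,r\}$ | none |

### 2.2 The model

Component $a$ has $n_a\ge1$ sites with arbitrary inputs $x_{ai}\in\mathbb R^p$ and covariates $|U_{ai}|\le1$. Let $N=\sum_an_a\ge2$. The working model has conditionally independent counts

$$z_{ai}\mid\tau\sim\text{Poisson}(\mu_{ai}),\qquad\log\mu_{ai}=U_{ai}^T\beta_a+\tau_a(x_{ai}).$$

Thus $\log\mu\sim\mathcal N(\nu_\theta,K_\theta)$, where $\theta$ collects all $D$ real parameters. The parameter set $\Theta$ requires only $|\beta_a|\le T$ and $|v_{aj}|\le T$, for some $T\ge1$. The $A_{aj}$ range over all positive definite matrices.

### 2.3 Estimation and prediction

The counts of component $a$ are observed on a training set $S_a$ of its sites. Let $z$ be all the observed counts and $p_\theta(z)$ their marginal likelihood. A *fit* is any $\hat\theta\in\Theta$ with

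$$p_{\hat\theta}(z)\ge e^{-1}\sup_{\theta\in\Theta}p_\theta(z).$$

At every site, observed or not, the prediction is $\hat\mu_{ai}=\mathrm E_{\hat\theta}(\mu_{ai}\mid z)$. We compare predictions $m$ with true means $w$ by the loss

$$\ell(m,w)=\sum_i\min\{1,(m_i-w_i)^2\}.$$

### 2.4 Consistency

Fix $B\ge1$ and $0<\eta\le1$. A collection of sites is *Poisson sampled with means $w$* if its counts are independent Poisson variables with means $w_i\in[1/B,B]$, and each site is independently put in the training set with probability $\eta$. When $\eta=1$ all sites are observed.

For a Gaussian prior $\mathcal N(\nu,K)$ define the information bound

$$\mathcal I(w;\nu,K)=\inf_{f:\ \max_i|f_i-\log w_i|\le1}\big\{|f-\log w|^2+\|f-\nu\|_K^2+\log|I+K|\big\}.$$

Here $\|g\|_K^2=g^TK^+g$ on the range of $K$, and $\|g\|_K=\infty$ otherwise. The choice $f=\log w$ gives the RKHS norm and the regret term that appear in information consistency.

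Let $\mathcal I_a$ be the infimum of $\mathcal I(w_a;\nu,K)$ over the *univariate* models

$$\nu_i=U_{ai}^T\beta,\qquad K_{il}=v^2\exp\{-\tfrac14(x_{ai}-x_{al})^TA(x_{ai}-x_{al})\},$$

with $|\beta|,|v|\le T$ and $A$ positive semidefinite. It does not involve the other components. Let $\mathcal I_{\rm all}=\inf_{\theta\in\Theta}\mathcal I(w;\nu_\theta,K_\theta)$.

**Theorem 1.** There is a constant $C$, depending only on $B$ and $\eta$, such that the following hold for each $\lambda\ge1$.

(i) Suppose that component $a$ has an individual process. Fix arbitrary training sets and counts for the other components, with total count $Z_{-a}$. Given these, let component $a$ be Poisson sampled with means $w_a$. Then, with probability at least $1-3N^{-2}$, every fit satisfies

$$\ell(\hat\mu_a,w_a)\le C\lambda\{\mathcal I_a+D\log(DNT+Z_{-a})\}+Cn_ae^{-\lambda}.\tag{3}$$

(ii) Suppose that all $N$ sites are Poisson sampled. Then, with probability at least $1-3N^{-2}$, every fit satisfies

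$$\sum_a\ell(\hat\mu_a,w_a)\le C\lambda\{\mathcal I_{\rm all}+D\log(DNT)\}+CNe^{-\lambda}.\tag{4}$$

Taking $\lambda=\log(en_a)$ in (3) costs one logarithm. If the term in braces is $o(n_a)$, letting $\lambda$ grow slowly gives $\ell(\hat\mu_a,w_a)/n_a\to0$ in probability. No convergence of $\hat\theta$ is assumed.

**Theorem 2.** Take any coregionalization model with $p=1$, $U_{ai}=1$ and fixed $T\ge1$, in which component 1 has no individual process. Observe independent counts $z_{1i}\sim\text{Poisson}(e^{x_{1i}})$ at $x_{1i}=i/n$, $1\le i\le n$. There are $c>0$, sets of at most $2rn^2$ sites in $[0,1]$, and parameters $\theta_n^*\in\Theta$ with the following property. If the other components are drawn at these sites from the model at $\theta_n^*$, independently of $z_1$, then with probability tending to one every fit satisfies

$$\ell(\hat\mu_1,w_1)\ge cn .$$

For the same data, adding an individual process to component 1 makes the loss $O_P(n^\delta)$ for every $\delta>0$, by Corollary 1 below. So, in a coregionalization model, a smooth component is predicted consistently against all auxiliary data of polynomial size **if and only if it has an individual process**. In particular, the ordering in the conditional model can decide consistency. Full coregionalization fails for every $r$, although it contains the independent model when $r\ge q$.

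Theorem 1 rests on the following inequality. For a prior $\Pi$ on $\log\mu\in\mathbb R^n$, write $p_\Pi$ for the marginal likelihood, and write $p_w$ for the likelihood at the true means.

**Proposition 1.** Let $\Pi$ be any log-concave probability measure. Let the $n$ sites be Poisson sampled with means $w$ and training set $S$. Put

$$m=\mathrm E_\Pi(\mu\mid z_S),\qquad R=\log\{p_w(z_S)/p_\Pi(z_S)\}.$$

For $\lambda\ge1$ and $x>0$, with probability at least $1-e^{-x}$,

$$\ell(m,w)\le C\{\lambda(R+2x)+ne^{-\lambda}\},$$

where $C$ depends only on $B$ and $\eta$.

**Remark 1.** An individual process lets us replace the model for component $a$ by any univariate model without changing the law of the other components. The fitted conditional likelihood of $z_a$ given $z_{-a}$ is therefore essentially as large as every univariate likelihood. The conditional prior of $\log\mu_a$ given $z_{-a}$ need not be Gaussian, but it is always log-concave, so Proposition 1 applies.

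**Remark 2.** Proposition 1 does not follow from posterior contraction. For $\Pi=\mathcal N(\log w,n^{-1/2}I)$, a Taylor expansion gives $R=O_P(1)$, while the posterior variances sum to order $\sqrt n$. Covariances of this kind cannot be excluded when length scales are unrestricted.

## 3 Rates of Convergence

In this section the inputs lie in the unit ball. The constant $C'$ may also depend on the Hölder exponents and norms of the functions involved, and on their number of arguments.

### 3.1 Scenario 1: arbitrary auxiliary components

**Corollary 1.** In Theorem 1(i), let $n=n_a\ge2$ and

$$\log w_{ai}=U_{ai}^T\beta+g(Px_{ai}),$$

where $|\beta|\le T$, the $d\times p$ matrix $P$ has orthonormal rows, and $g\in C^\alpha(\mathbb R^d)$. With probability at least $1-3N^{-2}$,

$$\frac{\ell(\hat\mu_a,w_a)}n\le C'n^{-2\alpha/(2\alpha+d)}(\log n)^{d+2}+C\,\frac{D\log(DNT+Z_{-a})\log n}{n}.$$

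The first term is the usual minimax rate in dimension $d$, up to logarithms. The fit does not know $\alpha$, $d$ or $P$, and these may differ between components.

**Remark 3.** Random designs are included. Draw $2n$ independent and identically distributed sites, independently of the auxiliary data. Take $\eta=1/2$ and condition on $|S_a|=n$, an event of probability at least $1/(2n+1)$. The bound then holds for the error at $n$ fresh sites with probability at least $1-3/n$.

### 3.2 Scenario 2: a common pattern

**Corollary 2.** In Theorem 1(ii), take the Sofro–Shi–Cao model with all $n_a=n$. Let

$$\log w_{ai}=U_{ai}^T\beta_a+c_ag_0(x_{ai})+g_a(x_{ai}),$$

where $|\beta_a|\le T$, $|c_a|\le1$, $g_0\in C^\alpha(\mathbb R^p)$, and the $g_a$ are uniformly bounded in $C^{\alpha'}(\mathbb R^p)$. With probability at least $1-3N^{-2}$,

$$\frac1N\sum_a\ell(\hat\mu_a,w_a)\le C'\big\{(qn)^{-\frac{2\alpha}{2\alpha+p}}+n^{-\frac{2\alpha'}{2\alpha'+p}}\big\}(\log N)^{p+2}+C\,\frac{D\log(DNT)\log N}{N}.$$

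For fixed covariate dimensions, $D/N=O(1/n)$. Suppose that $\alpha'>\alpha$, that $q$ grows as a power of $n$, and that $T$ is at most polynomial in $n$. The bound is then polynomially smaller than the minimax rate $n^{-2\alpha/(2\alpha+p)}$ for separate analyses. The same fit therefore has both the protection of Scenario 1 and the gain from pooling.

## 4 Conclusions

Giving each response an individual process makes joint empirical Bayes fitting safe at the level of rates, and still allows the responses to borrow strength. Among coregionalization models no other pattern has this property.

The results have four limits. They concern the exact marginal likelihood, and not its Laplace approximation. The benchmark in (3) is the information bound of a separate analysis, and not its realised error. The constants are not practical. Finally, Theorem 2 uses strongly clustered auxiliary sites, and necessity remains open for free kernels.

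## Appendix: Proofs

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $B$ and $\eta$. Write $\zeta=\log\mu$ and $\pi(g)=\int g\,d\pi$. Log-concave measures may be degenerate. We use four standard facts.

**(F1)** Marginals and log-concave reweightings of log-concave measures are log-concave. Integrating out variables of a log-concave function against a log-concave measure gives a log-concave function (Prékopa, 1973).

**(F2)** If $\pi\propto e^{-W}\Pi$ with $\Pi$ log-concave and $\nabla^2W$ positive definite, then $\mathrm{Var}_\pi g\le\pi\{\nabla g^T(\nabla^2W)^{-1}\nabla g\}$ (Brascamp and Lieb, 1976).

**(F3)** If $X$ is real and log-concave with $P(|X|>s)\le1/4$, then $P(|X|>xs)\le e^{-x/2}$ for $x\ge1$ (Borell, 1974).

**(F4)** The entropy inequality is $\mathrm E_Qg\le\mathrm{KL}(Q\|P)+\log\mathrm E_Pe^g$. For discrete laws $P,P'$, it and its equality case give

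$$\log\sum\sqrt{PP'}\,e^g=\sup_Q\{\mathrm E_Qg-\tfrac12\mathrm{KL}(Q\|P)-\tfrac12\mathrm{KL}(Q\|P')\},\tag{5}$$

where $Q$ ranges over finitely supported laws.

### A.1 Proof of Proposition 1

Let $\mathcal D=(S,z_S)$. Denote its law by $P_w$ under the true means and by $P_\Pi$ under the Bayesian model. Put

$$\mathcal K(Q)=\mathrm{KL}(Q\|P_w)+\mathrm{KL}(Q\|P_\Pi).$$

We first treat priors that confine each $\mu_i$ to $[w_i/4,4w_i]$. We then show that few coordinates leave this range.

**Lemma 1.** Let $\pi\propto\exp(y^T\zeta-t\sum_i\mu_i)\Pi$, with $\Pi$ log-concave, $y\in\mathbb N_0^n$ and $t>0$. Put $m=\pi(\mu)$.

(a) $\mathrm{Var}_\pi g\le t^{-1}\pi\{\sum_i\mu_i(\partial g/\partial\mu_i)^2\}$.

(b) $\log\pi(e^{b^T\mu})\le-t\sum_im_i\log(1-b_i/t)$ whenever all $b_i<t$.

(c) If $t=1$ and $m'=\pi'(\mu)$ is finite, then $\sum_i(\sqrt{m_i'}-\sqrt{m_i})^2\le\mathrm{KL}(\pi'\|\pi)$.

(d) Let $\psi_i$ be the squared distance from $\sqrt{\mu_i}$ to $[\frac34\sqrt{w_i},\frac54\sqrt{w_i}]$, and let $G_A=\sum_{i\in A}\psi_i$. Then $\log\pi(e^{tG_A/2})\le t\,\pi(G_A)$.

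*Proof.* Part (a) is (F2).

By (F1), the function $u\mapsto\log\int\exp(y^T\zeta-t\sum e^{\zeta_i+u_i})\,d\Pi$ is concave. Its gradient at zero is $-tm$. The tangent inequality at $e^{u_i}=1-b_i/t$ gives (b).

For (c), use (F4) and (b) with $b_i=1-m_i/m_i'$. This bounds the divergence below by $\sum\{m_i\log(m_i/m_i')-m_i+m_i'\}$. Now use $\log x\ge2(1-x^{-1/2})$.

For (d), note that $\mu_i-\psi_i$ equals $\mu_i$ inside the interval. Outside it equals $2l\sqrt{\mu_i}-l^2$, where $l$ is the nearest endpoint. It is therefore $C^1$, convex in $\zeta_i$, and bounded below. Hence, for $0\le s<t$, the tilt of $\pi$ by $e^{sG_A}$ has the form in the lemma, with $t-s$ in place of $t$ and another log-concave prior.

Let $\chi(s)=\log\pi(e^{sG_A})$. Since $\sum\mu_i(\partial G_A/\partial\mu_i)^2=G_A$, part (a) gives $\chi''\le\chi'/(t-s)$. Thus $\chi'\le2\chi'(0)$ on $[0,t/2]$, which proves (d). ∎

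Call a positive function on $\mathbb N_0^n$ *regular* if changing one coordinate by one changes its value by a factor of at most $4e$. The next lemma compares deleting sites with thinning counts. It is of the type of the erasure comparisons of Samorodnitsky (2016) and Polyanskiy and Wu (2017).

**Lemma 2.** There is $t_0\in(0,1]$, depending only on $B$ and $\eta$, with the following property. Let $y_i\mid z\sim\text{Binomial}(z_i,t_0)$ independently. For every regular $f$,

$$\mathrm E_w\sqrt{\mathrm E_w(f(z)\mid\mathcal D)}\le\mathrm E_w\sqrt{\mathrm E_w(f(z)\mid y)}.$$

*Proof.* First let $n=1$ and, by homogeneity, $\mathrm Ef=1$. We claim that $\mathrm{Var}f\le C\,\mathrm E(\sqrt f-1)^2$.

On $\{f\le4\}$ we have $(f-1)^2\le9(\sqrt f-1)^2$. Let $j$ be the least integer with $f(j)>4$, if there is one. Then $f(j)\le\max(16e,e^B)$. Since $p_w(j+l)\le p_w(j)B^l/l!$, regularity gives

$$\sum_{i\ge j}p_w(i)f(i)^2\le Cp_w(j)\le C\,\mathrm E(\sqrt f-1)^2 .$$

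This proves the claim.

Conditioning on $y$ maps the $k$th orthonormal Charlier polynomial of $z$ to $t_0^{k/2}$ times that of $y$. So $\mathrm{Var}\,\mathrm E(f\mid y)\le t_0\mathrm{Var}f$, and

$$1-\mathrm E\sqrt{\mathrm E(f\mid y)}\le\tfrac12\mathrm{Var}\,\mathrm E(f\mid y)\le Ct_0(1-\mathrm E\sqrt f).$$

On the other hand, $1-\mathrm E\sqrt{\mathrm E(f\mid\mathcal D)}=\eta(1-\mathrm E\sqrt f)$. Choose $t_0\le\eta/C$.

For general $n$, replace deletion by thinning one coordinate at a time. By independence, the conditional mean of $f$ given $z_i$ and the outputs of the other coordinates is regular in $z_i$. The case $n=1$ therefore applies at each step. ∎

**Lemma 3.** If $\Pi$ is log-concave and supported on $\{w_i/4\le\mu_i\le4w_i\text{ for all }i\}$, then

$$\mathrm E_Q|m(\mathcal D)-w|^2\le C\,\mathcal K(Q)$$

for every finitely supported $Q$, where $m(\mathcal D)=\mathrm E_\Pi(\mu\mid\mathcal D)$.

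The proof uses a Poisson analogue of the stochastic localization of Eldan (2013). Growth bounds for the covariance in the Gaussian case are due to Chen (2021) and Klartag and Lehec (2022). The eigenvalue ordering in Step 3 is as in Guan (2024).

*Proof. Step 1: a Lipschitz loss.* Let $m(z)$ be the posterior mean given all $n$ counts, and put

$$\Psi(z)=\inf_{z'}\{|m(z')-w|^2+|z-z'|_1\}.$$

The posteriors given $z$ and $z'$ have density ratio at most $16^{|z-z'|_1}$. Lemma 1(c) gives $|m(z)-m(z')|^2\le C|z-z'|_1$. Hence $\Psi$ is 1-Lipschitz for $|\cdot|_1$ and

$$\Psi(z)\le|m(z)-w|^2\le C\Psi(z).\tag{6}$$

*Step 2: a change of measure.* Write $z=Y(1)$, where $Y(t)$, $0\le t\le1$, consists of $n$ Poisson processes. Let $\mathbf P_w$ be its law with rates $w$, and $\mathbf P_\Pi$ its law with rates $\mu$ drawn from $\Pi$. The likelihood ratio up to time $t$ is

$$\Lambda_t=\int\prod_i(\mu_i/w_i)^{Y_i(t)}e^{-t(\mu_i-w_i)}\,d\Pi .$$

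Let $\pi_t$ be the posterior at time $t$, with mean $m=m(t)$ and covariance $V=V(t)$ for $\mu$. Under $\mathbf P_\Pi$ the intensity of $Y$ is $m$.

For $0<c_1\le1$ define a probability $\mathbf Q$, with normalising constant $\Xi$, by

$$d\mathbf Q=\Xi^{-1}\Lambda_{t_0}^{-1/2}e^{c_1\Psi(z)}\,d\mathbf P_\Pi .$$

We shall show that $\Xi\le1$ for small $c_1$. Write $\mathrm{KL}_t$ for divergence up to time $t$. Then $\mathrm E_{\mathbf Q}\log\Lambda_{t_0}=\mathrm{KL}_{t_0}(\mathbf Q\|\mathbf P_w)-\mathrm{KL}_{t_0}(\mathbf Q\|\mathbf P_\Pi)$. Taking the $\mathbf Q$-expectation of $\log(d\mathbf Q/d\mathbf P_\Pi)$ therefore gives

$$\log\Xi\le c_1\mathrm E_{\mathbf Q}\Psi-\tfrac12\mathcal K_0,\qquad\mathcal K_0=\mathrm{KL}_{t_0}(\mathbf Q\|\mathbf P_w)+\mathrm{KL}_1(\mathbf Q\|\mathbf P_\Pi).\tag{7}$$

Adding one point changes $d\mathbf Q/d\mathbf P_w$ by a factor of at most $8e$. The $\mathbf Q$-intensity $u_k(t)$ equals $w_k$ times the ratio of the $\mathbf P_w$-conditional means of this density, given the past, with and without a point added at $(k,t)$. So $u_k/w_k\in[1/(8e),8e]$.

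The divergence of intensity $u$ from intensity $v$ is $\mathrm E\int\sum_k\{u_k\log(u_k/v_k)-u_k+v_k\}\,dt$, by the likelihood formula for point processes (Brémaud, 1981). With $\|\cdot\|$ the Frobenius norm, put

$$\phi_0(t)=\mathrm E_{\mathbf Q}|u-m|^2,\qquad\phi_1(t)=\mathrm E_{\mathbf Q}|m-w|^2,\qquad\phi_2(t)=\mathrm E_{\mathbf Q}\|V\|^2 .$$

All the intensities are bounded above and below, so

$$\int_0^1\phi_0+\int_0^{t_0}\phi_1\le C\mathcal K_0.\tag{8}$$

No constant in Steps 2 to 4 depends on $c_1$.

*Step 3: third moments.* Let $t\ge t_0/2$ and $X=\mu-m$. Lemma 1(a) gives $\mathrm{Var}_{\pi_t}g\le C_P\,\pi_t(|\nabla_\mu g|^2)$ with $C_P=8B/t_0$. Consequently, for symmetric $M$,

$$V\preceq C_PI,\qquad\mathrm{Var}_{\pi_t}(X^TMX)\le4C_P\,\mathrm{tr}(MVM).\tag{9}$$

Put $\Gamma_k=\pi_t(XX^TX_k)$. For any vector $\rho$, Cauchy–Schwarz and (9) give

$$\Big|\sum_k\rho_k\,\mathrm{tr}(V\Gamma_k)\Big|=|\mathrm{Cov}(X^TVX,\rho^TX)|\le2C_P^{3/2}\|V\|\,|\rho|.\tag{10}$$

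We also have

$$\sum_k\|\Gamma_k\|^2\le12C_P\|V\|^2.\tag{11}$$

To see this, rotate coordinates so that $V$ is diagonal with entries $\sigma_1\ge\dots\ge\sigma_n$. Both sides are invariant under rotation. Let $M_k$ be $\Gamma_k$ with all entries outside $\{i,j\ge k\}$ set to zero. By (9),

$$\|M_k\|^2=\mathrm{Cov}(X_k,X^TM_kX)\le\sqrt{\sigma_k}\,\sqrt{4C_P\sigma_k}\,\|M_k\| .$$

Symmetry of the third moments gives $\sum\|\Gamma_k\|^2\le3\sum\|M_k\|^2$, and (11) follows.

*Step 4: differential inequalities.* Let $V_k$ be the $k$th column of $V$. Between jumps, $\dot m=-\sum_kV_k$ and $\dot V=-\sum_k\Gamma_k$. A jump of $Y_k$ reweights $\pi_t$ by $\mu_k/m_k$, so that

$$m\mapsto m+V_k/m_k,\qquad V\mapsto V+\Gamma_k/m_k-V_kV_k^T/m_k^2 .$$

The new covariance lies between $0$ and $V+\Gamma_k/m_k$ in the semidefinite order. Its norm is therefore at most $\|V+\Gamma_k/m_k\|$. With $\rho_k=u_k/m_k-1$, for almost every $t$,

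$$\phi_1'=\mathrm E_{\mathbf Q}\Big\{2(m-w)^TV\rho+\sum_ku_k|V_k|^2/m_k^2\Big\},$$

$$\phi_2'\le\mathrm E_{\mathbf Q}\Big\{2\sum_k\rho_k\mathrm{tr}(V\Gamma_k)+\sum_ku_k\|\Gamma_k\|^2/m_k^2\Big\}.$$

By (9)–(11), on $[t_0/2,1]$,

$$c\phi_2\le\phi_1'+C(\phi_0+\phi_1),\qquad(\phi_1+\phi_2)'\le C(\phi_0+\phi_1+\phi_2).$$

Multiply the first inequality by $(t-t_0/2)(t_0-t)$, integrate by parts over $[t_0/2,t_0]$, and use (8). This yields a time $s\in[2t_0/3,5t_0/6]$ with $\phi_1(s)+\phi_2(s)\le C\mathcal K_0$.

The second inequality, (8) and Gronwall's lemma now give $\phi_1(1)\le C\mathcal K_0$. By (6) and (7), $\Xi\le1$ for a sufficiently small constant $c_1$.

*Step 5: deleting sites.* The function $f=\Lambda_1e^{c_1\Psi}$ of $z$ is regular, and $y=Y(t_0)$ is a thinning of $z$. Since $\Psi\ge0$, Lemma 2 gives

$$\mathrm E_w\sqrt{\mathrm E_w(f\mid\mathcal D)}\le\mathrm E_w\sqrt{\Lambda_{t_0}\mathrm E_\Pi(e^{c_1\Psi}\mid y)}\le\mathrm E_w\{\Lambda_{t_0}^{1/2}\,\mathrm E_\Pi(e^{c_1\Psi}\mid y)\}=\Xi\le1 .$$

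By (6), Jensen's inequality and $m(\mathcal D)=\mathrm E_\Pi\{m(z)\mid\mathcal D\}$,

$$\mathrm E_w(f\mid\mathcal D)=\frac{P_\Pi(\mathcal D)}{P_w(\mathcal D)}\mathrm E_\Pi(e^{c_1\Psi}\mid\mathcal D)\ge\frac{P_\Pi(\mathcal D)}{P_w(\mathcal D)}e^{2c|m(\mathcal D)-w|^2}.$$

Thus $\sum\sqrt{P_wP_\Pi}\,e^{c|m-w|^2}\le1$, and (5) completes the proof. ∎

**Lemma 4.** Let $\Pi$ be any log-concave prior and let $Q$ be finitely supported. Draw $\mathcal D$ from $Q$, and then $\mu$ from the posterior. The set $J=\{i:\mu_i\notin[w_i/4,4w_i]\}$ satisfies $\mathrm E|J|\le C\mathcal K(Q)$.

*Proof. Step 1: one coordinate.* Let $\pi$ be as in Lemma 1 with $t=1/2$. Let $P_i$ be the mixture of Poisson$(\mu_i/2)$ laws under $\pi$, and let $P_i^0$ be Poisson$(w_i/2)$. Put $\delta_i=-\log\sum\sqrt{P_iP_i^0}$. We claim that

$$\pi(\psi_i)\le C\delta_i.\tag{12}$$

The total variation distance $\varepsilon$ between the two laws is at most $\sqrt{2\delta_i}$. Compare their means of $2^{-z}$ and their masses at zero. This shows that $\pi(e^{-\mu_i/4})$ and $\pi(e^{-\mu_i/2})$ are within $\varepsilon$ of $e^{-w_i/4}$ and $e^{-w_i/2}$. Hence $\pi\{(e^{-\mu_i/4}-e^{-w_i/4})^2\}\le3\varepsilon$.

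For the log-concave variable $X=\log(\mu_i/w_i)$, it follows that $\pi\{\min(X^2,1)\}\le C_1\varepsilon$. Put $s=2\sqrt{C_1\varepsilon}$.

Suppose that $s\le1/4$. Then $\pi(|X|>s)\le1/4$. Since $\psi_i$ vanishes near $X=0$, we have $\psi_i\le CX^4e^{|X|}$. By (F3), $\pi(\psi_i)\le Cs^4\le C\delta_i$.

Suppose that $s>1/4$. Then $\delta_i\ge c$. Cauchy–Schwarz and Lemma 1(b) give

$$e^{-2\delta_i}\le\mathrm E_{P_i}2^{-z}\;\mathrm E_{P_i^0}2^z\le(3/2)^{-\pi(\mu_i)/2}e^{B/2}.$$

Thus $\pi(\psi_i)\le\pi(\mu_i)+B\le C\delta_i$. This proves (12).

*Step 2: all sites observed.* Split $z=y+y'$ by tossing a fair coin for each event. This changes neither divergence in $\mathcal K=\mathcal K(Q)$. Reveal $y$, and then reveal the coordinates of $y'$ in an independent uniform random order.

After $k$ coordinates, let $A_k$ be the unrevealed set and $\pi^k$ the posterior. It has the form in Lemma 1 with $t=1/2$, since the revealed part of $y'$ can be absorbed in the prior. Define $\delta_i^k$ from $\pi^k$ as in Step 1. The next coordinate is uniform on $A_k$. The chain rule, (5) with $g=0$, and (12) give

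$$\mathcal K\ge\sum_{k=0}^{n-1}\frac2{n-k}\mathrm E\sum_{i\in A_k}\delta_i^k\ge\frac cn\sum_{k=0}^{n-1}\mathrm E\,\pi^k(G_{A_k}).\tag{13}$$

Under the Bayesian model, $\pi^n(e^{G_{A_k}/4})/\pi^k(e^{G_{A_k}/4})$ has mean one. By (F4), Jensen's inequality and Lemma 1(d),

$$\tfrac14\mathrm E\,\pi^n(G_{A_k})\le\mathcal K+\tfrac12\mathrm E\,\pi^k(G_{A_k}).$$

Average over $k\in\{0,\dots,n-1\}$. The final posterior $\pi^n$ does not depend on the order, and each $i$ lies in $A_k$ with average probability at least $1/2$. With (13), this gives $\mathrm E\sum_i\psi_i\le C\mathcal K$. Since $\psi_i\ge1/(16B)$ for $i\in J$, we obtain $\mathrm E|J|\le C\mathcal K$.

*Step 3: general $S$.* Apply Step 2 conditionally on $S$ to the marginal prior on $S$. The chain rule gives $\mathrm E|J\cap S|\le C\mathcal K(Q)$.

Under the Bayesian model $S$ is independent of $J$. So $\exp(c|J|-|J\cap S|)$ has mean one when $e^{-c}=1-\eta+\eta/e$. Our law of $(\mathcal D,\mu)$ has divergence $\mathrm{KL}(Q\|P_\Pi)$ from that model. By (F4), $c\,\mathrm E|J|\le\mathrm E|J\cap S|+\mathcal K(Q)$. ∎

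*Proof of Proposition 1.* Draw $(\mathcal D,\mu)$ as in Lemma 4. Let $s\in\{-,0,+\}^n$ record whether each $\mu_i$ is below, inside or above $[w_i/4,4w_i]$. Comparison with the law proportional to $e^{-\lambda|J|}$ bounds the entropy of $s$:

$$\mathrm{Ent}(s)\le\lambda\mathrm E|J|+2ne^{-\lambda}\le C\lambda\mathcal K(Q)+2ne^{-\lambda}.\tag{14}$$

Condition on $s$ and on the data at the sites in $J$. Each value of $s$ defines a convex set of $\zeta$. So the conditional prior $\Pi'$ on the coordinates outside $J$ satisfies the hypothesis of Lemma 3. Let $Q'$ be the conditional law of the data at these coordinates, and $P_w'$ their true law. The chain rule gives

$$\mathrm E\,\mathrm{KL}(Q'\|P_{\Pi'})\le\mathrm{KL}(Q\|P_\Pi),$$

$$\mathrm E\,\mathrm{KL}(Q'\|P_w')\le\mathrm E\,\mathrm{KL}\{Q(\cdot\mid s)\|P_w\}\le\mathrm{KL}(Q\|P_w)+\mathrm{Ent}(s).$$

With $m^s=\mathrm E_\Pi(\mu\mid\mathcal D,s)$, Lemma 3 therefore yields

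$$\mathrm E\sum_{i\notin J}(m_i^s-w_i)^2\le C\{\mathcal K(Q)+\mathrm{Ent}(s)\}.\tag{15}$$

Let $b_i=P(i\in J\mid\mathcal D)$, and suppose that $b_i\le e^{-8}$. The posterior survival function of $\log(\mu_i/w_i)$ is log-concave. It is at least $1/2$ at $-2$ and at most $b_i$ at $\log4$. Hence it is at most $b_ie^{-2(u-\log4)}$ at each $u\ge\log4$, and $\mathrm E(|\mu_i-w_i|1_{i\in J}\mid\mathcal D)\le Cb_i$. It follows that

$$\min\{1,(m_i-w_i)^2\}\le2\,\mathrm E\{(m_i^s-w_i)^21_{i\notin J}\mid\mathcal D\}+Cb_i .$$

This inequality is trivial when $b_i>e^{-8}$. Summing over $i$ and using Lemma 4, (14) and (15), we get

$$\mathrm E_Q\,\ell(m,w)\le C_0\{\lambda\mathcal K(Q)+ne^{-\lambda}\}$$

for all finitely supported $Q$. By (5),

$$\mathrm E_w\exp\Big\{\frac{\ell(m,w)-C_0ne^{-\lambda}}{2C_0\lambda}-\frac R2\Big\}\le1 .$$

Markov's inequality completes the proof. ∎

### A.2 Proof of Theorem 1

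Consider counts observed at any subset of the $N$ sites, with total $Z$. For the prior $\mathcal N(\nu,K)$ put

$$F(\nu,K)=1+Z-\log p_{\nu,K}(z).$$

Measure the distance between pairs $(\nu,K)$ by the largest difference of entries. The constants in the next lemma are absolute.

**Lemma 5.** (a) There is $c_0>0$ with the following property. Suppose that $F(\nu,K)\le H$, that all $K_{ii}\le H$, and that $(\nu',K')$ is within $c_0/(NH^2)$ of $(\nu,K)$. Then the two log marginal likelihoods differ by at most $1/N$. So do the logarithms of the two posterior means $m_i,m_i'$ at every site.

(b) For $0<\varepsilon\le1/2$, every subset of $\Theta$ contains an $\varepsilon$-net, for the distance between the pairs $(\nu_\theta,K_\theta)$, of log-cardinality at most $CD\log(DNT/\varepsilon)$.

*Proof.* (a) Let $\mathcal L(\zeta)$ be the Poisson likelihood, $\pi$ the posterior, and $M$ the sum of the $\mu_i$ over observed sites. Since $\mathcal Le^{M/2}\le2^Z$, we have $\pi(e^{M/2})\le e^F$. Hence $\pi(M^2)\le CF^2$.

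Move along the segment between two pairs at distance $\varepsilon$. Gaussian integration by parts gives

$$\dot p=\mathrm E\{\dot\nu^T\nabla\mathcal L+\tfrac12\mathrm{tr}(\dot K\nabla^2\mathcal L)\}.$$

At observed sites $\partial_i\mathcal L=(z_i-\mu_i)\mathcal L$. Therefore $|\dot F|\le C\varepsilon\,\pi\{(1+Z+M)^2\}\le C\varepsilon F^2$, so $1/F$ changes by at most $C\varepsilon$. If $F\le3H$ at one end and $\varepsilon H$ is small, then $F$ changes by at most $C\varepsilon H^2$. This proves the first assertion.

For the second, completing the square gives

$$\log m_i=\nu_i+K_{ii}/2+F(\nu,K)-F(\nu+Ke_i,K),$$

where $e_i$ is the $i$th unit vector. As $\mathcal L\le1$, the divergence of the posterior from the prior is at most $F$. Jensen's inequality and (F4) give $\log m_i\ge\pi(\zeta_i)\ge\nu_i-\sqrt{2K_{ii}F}$. Thus $F(\nu+Ke_i,K)\le3H$, and the preceding estimate applies to both $F$ terms.

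(b) Put grids of mesh $\varepsilon/(4rT^2)$ on the entries of $\nu_\theta$ and on the $v_{aj}$. Do the same for the determinant factor and the exponential factor in (2), for each pair of sites and each $j$. Both factors lie in $(0,1]$. Two parameters that occupy the same grid cells are within distance $\varepsilon$.

Each comparison with a grid value is the sign of a polynomial in $\theta$ of degree at most $2p$. A family of $k\ge D$ such polynomials has at most $(16epk/D)^D$ sign patterns (Warren, 1968; Goldberg and Jerrum, 1995). Here $p,r\le D$, and $k$ is polynomial in $DNT/\varepsilon$. Choose one parameter from the subset for each pattern that occurs in it. ∎

In the setting of (a), over any set of sites with means in $[1/B,B]$,

$$\ell(m,w)\le2\ell(m',w)+C,\tag{16}$$

and the same holds with $m$ and $m'$ exchanged. Indeed, if $|m_i'-w_i|<1$ then $|m_i-m_i'|\le C/N$.

The next lemma is the variational bound behind information consistency (Seeger et al., 2008; Wang and Shi, 2014; Sofro et al., 2017).

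**Lemma 6.** For a fixed Gaussian prior and Poisson sampled sites, $R\le C\{\mathcal I(w;\nu,K)+1\}+x$ with probability at least $1-e^{-x}$.

*Proof.* We may assume that $\mathcal I$ is finite. Take $f$ within one of the infimum, and put $\Sigma=K(I+K)^{-1}$. Then $\Sigma_{ii}\le1$, $\mathrm{tr}\,\Sigma\le\log|I+K|$, and

$$2\,\mathrm{KL}\{\mathcal N(f,\Sigma)\|\mathcal N(\nu,K)\}\le\|f-\nu\|_K^2+\log|I+K| .$$

Applying (F4) to the log-likelihood gives

$$R\le\log\frac{p_w(z_S)}{p_{e^f}(z_S)}+\sum_ie^{f_i}(e^{\Sigma_{ii}/2}-1)+\tfrac12\|f-\nu\|_K^2+\tfrac12\log|I+K| .$$

The sum is at most $eB\,\mathrm{tr}\,\Sigma$. Given $S$, the likelihood ratio in the first term has mean

$$\exp\Big\{\sum_{i\in S}(w_i-e^{f_i})^2e^{-f_i}\Big\}\le\exp(C|f-\log w|^2).$$

Now apply Markov's inequality. ∎

*Proof of Theorem 1.* (i) Let $\Pi_\theta$ be the conditional law of $\log\mu_a$ given $z_{-a}$ under $\theta$. It is log-concave by (F1). Its posterior mean given $z_a$ is the prediction of the joint model, and its log-likelihood ratio is

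$$R_\theta=\log p_{w_a}(z_a)-\log p_\theta(z)+\log p_\theta(z_{-a}).$$

Choose a univariate model, with marginal likelihood $p_*$, whose information bound is at most $\mathcal I_a+1$. Modify $\hat\theta$ by giving $\beta_a$ and one individual process of component $a$ the parameters of this model. Set the other amplitudes of component $a$ to zero. The law of $z_{-a}$ is unchanged, and the likelihood becomes $p_*(z_a)p_{\hat\theta}(z_{-a})$. A singular $A$ is reached by continuity. The definition of a fit and Lemma 6 give

$$R_{\hat\theta}\le1+\log\frac{p_{w_a}(z_a)}{p_*(z_a)}\le C(\mathcal I_a+\log N)\tag{17}$$

with probability at least $1-N^{-2}$.

With probability at least $1-N^{-2}$, the total count of component $a$ is at most $CN$. Comparison with $\beta=0$, $v=0$ gives $-\log p_{\hat\theta}(z)\le1+N+Z^2$. Also $p_{\hat\theta}(z_{-a})\ge p_{\hat\theta}(z)$. So Lemma 5(a) applies at $\hat\theta$, for both $z$ and $z_{-a}$, with

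$$H=C(DNT+Z_{-a})^2 .$$

Take a $c_0/(NH^2)$-net of $\Theta$ from Lemma 5(b). It does not depend on the data of component $a$. Apply Proposition 1 to $\Pi_\theta$ at each net point, with $x$ equal to $2\log N$ plus the log-cardinality of the net. All these bounds hold with probability at least $1-N^{-2}$, and $x\le CD\log(DNT+Z_{-a})$.

A net point $\theta'$ nearest to $\hat\theta$ has $R_{\theta'}\le R_{\hat\theta}+2/N$. Combining its bound with (16) and (17) proves (3).

(ii) Use the same argument on all $N$ sites with $\Pi_\theta=\mathcal N(\nu_\theta,K_\theta)$. The analogue of (17) follows directly from the definition of a fit and Lemma 6. ∎

### A.3 Proof of Theorem 2

Constants may now depend on the model and on $T$. The $j$th latent process has correlation $\exp(-\kappa_j^2d^2)$, where $\kappa_j^2=A_j/4$. By assumption, every noise $j$ is used by some component $b(j)\ne1$. We construct auxiliary data that occupy all $r$ processes.

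*The design.* Let $M=n^2$, and let $\varepsilon>0$ be small. For $1\le j\le r$, group $j$ consists of the $M$ pairs of sites

$$l\varepsilon^{4j-2},\quad l\varepsilon^{4j-2}+\varepsilon^{4j},\qquad l=1,\dots,M .$$

Every component $b\ne1$ is observed on all groups. Call these counts $z'$. Let $\theta^*$ have $\beta=0$, $v_{1j}=0$, all other amplitudes equal to one, and $\kappa_j=\varepsilon^{-(4j-1)}$.

The windows $W_j=(\varepsilon^{-(4j-3)},\varepsilon^{-(4j+1)}]$ are disjoint. Let $\Theta_j$ be the set of parameters with no $\kappa_k$ in $W_j$.

*A test for each window.* Let $O_l$ and $O_l'$ indicate zero counts of component $b(j)$ at the two sites of pair $l$ in group $j$. With indices modulo $M$, define

$$E_j=\Big\{M^{-1}\sum_lO_l(O_l'-O_{l+1}')\ge M^{-1/8}\Big\}.$$

Fix $n$, and take any sequence $\varepsilon\to0$ with $\theta\in\Theta_j$. Along a subsequence, $\beta$ and the amplitudes converge, and each latent process becomes either constant on group $j$ or independent across its sites. In the limit, the $2M$ counts are conditionally independent and identically distributed. The bounded differences inequality then gives $E_j$ probability at most $e^{-M^{3/4}}$. The law of the counts is continuous in $(\nu,K)$ in total variation. So, for all small $\varepsilon$,

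$$\sup_{\theta\in\Theta_j}P_\theta(E_j)\le2e^{-n^{3/2}}.\tag{18}$$

Now take the limit under $\theta^*$. On group $j$, the processes $k<j$ become constant and the processes $k>j$ become independent across sites. Process $j$ takes a common standard normal value $X_l$ on pair $l$, independently across pairs.

In this limiting model, condition on the constant processes. As $M\to\infty$, the statistic in $E_j$ converges to $\mathrm{Var}\{P(O_l=1\mid X_l)\}$, which is positive. We can therefore choose $\varepsilon=\varepsilon_n$, as small as we wish, so that (18) holds and $P_{\theta^*}(\bigcap_jE_j)\to1$.

*Location of the fit.* With probability tending to one, the total count is at most $n^3$ and $\sum_i\log z_{1i}!\le Cn$. On this event every fit satisfies

$$p_{\hat\theta}(z')\ge p_{\hat\theta}(z)\ge e^{-1}p_{\theta^*}(z)\ge e^{-Cn}p_{\theta^*}(z').$$

As in the proof of Theorem 1, Lemma 5(a) applies at $\hat\theta$ with $H=n^7$ for large $n$. The corresponding net of $\Theta_j$ has $n^{O(1)}$ points, whatever $\varepsilon$ is. For each net point $\theta$,

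$$P_{\theta^*}\{E_j,\ p_\theta(z')\ge e^{-Cn-1}p_{\theta^*}(z')\}\le e^{Cn+1}P_\theta(E_j).$$

By (18) and a union bound, with probability tending to one no fit lies in any $\Theta_j$. Each of the $r$ disjoint windows then contains one of the $r$ values $\hat\kappa_k$. Hence all $\hat\kappa_k$ exceed $1/\varepsilon$.

*The prediction.* For small $\varepsilon$, each site of component 1 is at distance at least $1/(2n)$ from every other site. Replace all fitted covariances between a site of component 1 and another site by zero. The result is a covariance matrix within $rT^2\exp\{-(2n\varepsilon)^{-2}\}$ of $K_{\hat\theta}$. Choose $\varepsilon_n$ so that Lemma 5(a) and (16) apply.

Under the modified prior, the $\log\mu_{1i}$ are independent, identically distributed, and independent of the other components. The prediction thus takes one common value at all sites with $z_{1i}=0$. With probability tending to one, there are at least $cn$ such sites in each of $[0,1/3]$ and $[2/3,1]$. The true means on these two intervals differ by more than $1/2$. The modified prediction therefore has loss at least $cn$, and (16) completes the proof. ∎

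### A.4 Proofs of the corollaries

The approximation step follows van der Vaart and van Zanten (2009). Take $v=1$ and $A=2\kappa^2P^TP$ with $\kappa\ge1$, so that $K_{il}=\exp(-\kappa^2|Px_{ai}-Px_{al}|^2/2)$.

Multiply $g$ by a smooth compactly supported function equal to one on the unit ball. Convolve the result with $\kappa^d\varphi(\kappa\,\cdot)$, where the Fourier transform of $\varphi$ is smooth, even, equal to one near zero, and supported in the unit ball. The uniform error is at most $C'\kappa^{-\alpha}$. The spectral density of the kernel is at least a constant times $\kappa^{-d}$ on frequencies of norm at most $\kappa$. So the approximation has squared RKHS norm at most $C'\kappa^d$, and the same bound holds for its squared $\|\cdot\|_K$ norm at the sites.

Partition the projected sites into at most $C'\kappa^d$ cells of radius $1/\kappa$. By Fischer's inequality, $\log|I+K|$ is at most the sum of the corresponding quantities for the cells. In centred and rescaled coordinates $|s|\le1$, the kernel on one cell is

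$$e^{-|s|^2/2-|s'|^2/2}\sum_{k\ge0}(s^Ts')^k/k! .$$

The terms with $k<k_0$ have total rank at most $k_0^d$. The remainder is positive semidefinite with diagonal at most $1/k_0!$, which is at most $1/n$ for some $k_0\le C\log n$. Using

$$\log|I+K_1+K_2|\le\log|I+K_1|+\log|I+K_2|,\tag{19}$$

we obtain $\log|I+K|\le C'\kappa^d(\log n)^{d+1}$.

Take $\kappa$ to be a large multiple of $n^{1/(2\alpha+d)}$, so that the uniform error is at most $1/2$. Then $\mathcal I_a\le C'n^{d/(2\alpha+d)}(\log n)^{d+1}$. Corollary 1 follows from (3) with $\lambda=\log(en)$.

For Corollary 2, use this construction with $P=I$ for $g_0$ on all $N$ sites, with a common matrix and shared amplitudes $c_a$. Use it again for each $g_a$ on $n$ sites with the individual process. Scaling both the function and the process by $|c_a|\le1$ increases neither the norm nor the log-determinant. By (19) and $\|f_1+f_2\|_{K_1+K_2}^2\le\|f_1\|_{K_1}^2+\|f_2\|_{K_2}^2$,

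$$\mathcal I_{\rm all}\le C'\{N^{p/(2\alpha+p)}+q\,n^{p/(2\alpha'+p)}\}(\log N)^{p+1}.$$

Apply (4) with $\lambda=\log(eN)$. ∎
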